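# Hierarchical Self-Attention: A Short Proof of Optimality via Node Normalizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical self-attention (HSA) adapts Softmax attention to data arranged in a tree by sharing one attention weight across each ordered pair of sibling subtrees. Amizadeh, Abdali, Li and Koishida showed that, among all stochastic matrices tied in this way, HSA has the least total KL-divergence to flat Softmax attention. Their proof solves the constrained problem recursively and then identifies the solution with HSA. In this paper, we prove the same theorem without solving an optimization problem. We first assign a *normalizer* to each node by a single equation. We then read this equation in two ways: summed along a path, it shows that HSA is stochastic, and averaged over a family in the log-space, it shows that HSA is optimal. The only inequality used is the non-negativity of the KL-divergence. The argument also gives uniqueness, the minimum value, and the exact excess divergence of every competing matrix.

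## 1 Introduction

The attention mechanism of transformers [8] computes a separate weight for every pair of tokens. When tokens are grouped into sentences, paragraphs or image regions, it is natural to let whole groups share a weight. Amizadeh, Abdali, Li and Koishida [1] obtain such shared weights by differentiating an energy defined recursively on a tree. Their main theorem [1, Theorem 3.2] says that the resulting mechanism, *hierarchical self-attention (HSA)*, is the best approximation of Softmax attention that the sharing pattern permits.

For a single query, a statement of this kind is elementary: one averages the scores within each group and normalizes [5, 9]. The difficulty with HSA is that the *queries* are grouped too. Rows share entries, so they cannot be normalized or optimized separately. The proof in [1, Appendix H.2] uses an induction on depth, a lemma on optimal sub-structure, a recursive expansion of the objective and a Lagrangian. It then evaluates the optimum and matches the resulting recurrence to the energy. We replace all of these steps by a direct verification:

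- First, we attach a positive *normalizer* to each node. A telescoping sum expresses every HSA weight through one normalizer and shows that the rows sum to one.
- Next, we observe that the energy recurrence of [1] says exactly that *each normalizer is the geometric mean of the normalizers at the leaves below it*.
- Finally, we deduce that, for admissible matrices, the divergence to Softmax and the divergence to HSA differ by a constant. This proves the theorem. Certifying a minimizer by such a Pythagorean identity is a classical idea, for which we credit Csiszár [4].

We take only definitions from [1]. Appendix B discusses earlier work, in particular the variational tree algorithms [2, 6, 7].

## 2 Representing the Hierarchy

In [1], a finite nested signal is encoded as a tree, and the theorem depends only on that tree and its labels.

**Definition 2.1 (Signal Hierarchy).** A signal hierarchy is a finite tree with root $R$ and leaves $1,\dots,N$, where $N\ge2$. Each leaf $i$ carries a query $q_i\in\mathbb R^d$ and a key $k_i\in\mathbb R^d$. Each node $B\ne R$ carries a position embedding $\varepsilon(B)\in\mathbb R^c$.

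We write $chd(A)$ for the children of $A$, which form a *family*, and $sib(B)$ for the other members of the family of $B$. The notation $i\in A$ means that leaf $i$ lies in the subtree of $A$, and $|A|$ counts these leaves. A subtree with only one leaf is regarded as a leaf; the energy of [1] assigns the value $\infty$ to both. Thus every leaf has a sibling. Depths and branching factors are otherwise arbitrary.

**Definition 2.2 (Block Constraint).** A *block* is a set $B\times C=\{(i,j): i\in B,\ j\in C\}$ with $C\in sib(B)$. We denote by $\mathcal B$ the set of non-negative $N\times N$ matrices that have unit row sums and are constant on each block.

Each pair $(i,j)$ with $i\ne j$ lies in exactly one block: $B$ and $C$ are the first distinct nodes on the paths from the root to $i$ and to $j$.

## 3 The Optimality of Hierarchical Attention

In this section, we recall the two attention matrices being compared, introduce the normalizers, and state the theorem.

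### 3.1 Flat Attention Revisited

For $(i,j)$ in the block $B\times C$, the interaction energies of [1] are

$$
\psi_{i\to j}=-\varepsilon(B)^T\varepsilon(C)+\frac{\|q_i-k_j\|^2}{2\sqrt d},
\qquad
\psi_{B\to C}=\frac1{|B||C|}\sum_{i\in B}\sum_{j\in C}\psi_{i\to j}.
\tag{1}
$$

The flat Softmax matrix $\Theta^f$ has zero diagonal, since a token does not attend to itself in [1]. Its other entries are

$$
\theta^f_{ij}=\frac{e^{-\psi_{i\to j}}}{z_i},
\qquad z_i=\sum_{t\ne i}e^{-\psi_{i\to t}}.
\tag{2}
$$

The total KL-divergence between stochastic matrices is $D(P\|S)=\sum_{i,j}p_{ij}\log(p_{ij}/s_{ij})$. A term is $0$ if $p_{ij}=0$, and is $\infty$ if $p_{ij}>0=s_{ij}$. We use *Gibbs' inequality*: $D(P\|S)\ge0$, with equality only for $P=S$. It follows by summing $p\log(p/s)\ge p-s$, which is strict unless $p=s$.

### 3.2 Generalizing the Normalizer to Hierarchies

The energy $\phi$ of [1] is $\infty$ at the leaves. Put $\alpha_A=e^{-\phi(A)}$, so that $\alpha_i=0$ at each leaf, and put $\beta_{BC}=e^{-\psi_{B\to C}}$. At a non-leaf node $A$, the energy is defined by

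$$
\log\alpha_A=\sum_{B\in chd(A)}\frac{|B|}{|A|}\log Z_B,
\qquad\text{where}\quad
Z_B=\alpha_B+\sum_{C\in sib(B)}|C|\,\beta_{BC}.
\tag{3}
$$

Working upward from the leaves, every $Z_B$ is positive, and so is $\alpha_A$ at every non-leaf node.

HSA is defined by the gradient recurrence of this energy. For $i\in B$ and $B\in chd(A)$,

$$
\nabla_{q_i}\phi(A)=\frac{|B|}{|A|\,Z_B}\Big[\alpha_B\nabla_{q_i}\phi(B)+\sum_{C\in sib(B)}|C|\,\beta_{BC}\nabla_{q_i}\psi_{B\to C}\Big],
\tag{4}
$$

where the first term is absent if $B$ is a leaf. As in [1], LayerNorm enters by substituting $\|q_i\|^2=\|k_j\|^2=d$ in (1) before differentiating, which gives

$$
\nabla_{q_i}\psi_{B\to C}=-\frac1{\sqrt d\,|B||C|}\sum_{j\in C}k_j.
\tag{5}
$$

Unrolling (4) with (5) yields $\nabla_{q_i}\phi(R)=\sum_j\theta_{ij}k_j$. The coefficients produced in this way form the HSA matrix $\Theta$.

In (2), each row has its own normalizer $1/z_i$. We give each *node* a normalizer $w>0$, defined from the root downward by

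$$
\boxed{\;w_R\,\alpha_R=1,\qquad w_B\,Z_B=w_A\,\alpha_A\quad\text{for } B\in chd(A).\;}
\tag{6}
$$

For a one-level hierarchy, this returns $w_i=1/z_i$. No other construction is needed for the proof.

**Theorem 3.1 (The optimality of HSA [1]).** *Suppose that the queries and keys are normalized by LayerNorm. Let $\tau=(N\sqrt d)^{-1}$ and $\hat\Theta=-\Theta/\tau$. Then $\hat\Theta$ is stochastic, satisfies the block constraint, and is the unique minimizer of $D(P\|\Theta^f)$ over $P\in\mathcal B$. More precisely, every $P\in\mathcal B$ satisfies*

$$
D(P\|\Theta^f)=D(P\|\hat\Theta)+N\phi(R)+\sum_{i=1}^N\log z_i.
\tag{7}
$$

*Proof.* See Appendix C. ∎

Identity (7) is an addition to the statement in [1], and it explains what the energy measures. Taking $P=\hat\Theta$ shows that the approximation error per row equals the gap between the hierarchical energy $\phi(R)$ and the flat energy $-\frac1N\sum_i\log z_i$. Any other admissible matrix pays a further $D(P\|\hat\Theta)$.

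## 4 Conclusions

We have proved the optimality of HSA by extending the Softmax normalizer from rows to nodes. The two halves of (3) account for the two halves of the theorem: the sum defining $Z_B$ makes the matrix stochastic, and the average defining $\log\alpha_A$ makes it optimal. A natural next question is whether a similar certificate exists for the hierarchical sparse attention proposed in [1].

## Appendix A: Notations

| Notation | Description |
|---|---|
| $R$, $N$ | The root and the number of leaves |
| $i\in A$, $\lvert A\rvert$ | A leaf under $A$ and the number of such leaves; $i\in\ell(A)$ and $\lvert\ell(A)\rvert$ in [1] |
| $\alpha_A$, $\beta_{BC}$ | $e^{-\phi(A)}$ and $e^{-\psi_{B\to C}}$ |
| $z_i$, $Z_B$ | The flat and hierarchical partition sums in (2) and (3) |
| $w_A$ | The normalizer of node $A$ in (6) |
| $\Theta^f$, $\hat\Theta$ | The flat Softmax matrix and the rescaled HSA matrix |
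| $\mathcal B$ | The stochastic matrices that are constant on blocks |

## Appendix B: Related Work

**Variational tree methods:** The minimization problem predates HSA. Thiesson and Wang [7] and Thiesson and Kim [6] gave recursive algorithms for variational posteriors tied along a tree. Amizadeh, Thiesson and Hauskrecht [2, 3] applied the algorithm of [6] to block-constant transition matrices, including those with sibling blocks. As we recall them, the derivations in [6, 7] eliminate Lagrange multipliers along the tree. Our $\log w_i$ are, up to additive shifts, the multipliers of the row constraints, so we claim no novelty for the form of the optimizer. Our contribution is the short verification: these numbers can be written down directly from the HSA recurrence, and the definition of the energy is already the condition they must satisfy.

**Information projections:** Csiszár [4] showed that a feasible distribution minimizes the KL-divergence under linear constraints when its log-ratio to the target is a combination of the constraint functions, and that a Pythagorean identity then holds. The last step of our proof is an instance of this principle, which we carry out in full.

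**Block approximations of a single attention row:** Huang, You and Chen [5, Theorem 4.1] prove KL-optimality of mean-pooled attention for a fixed query, also through a Pythagorean identity. Xu and Wong [9, Theorem 4.15] identify the corresponding divergence with a free-energy gap. Our proof shares with these the cancellation of $\psi_{i\to j}-\psi_{B\to C}$ within a block. Neither result ties entries of different rows, which is the coupling handled by (10) below.

## Appendix C: Proofs

### C.1 Theorem 3.1: The Optimality of HSA

*Proof of stochasticity.* Fix a leaf $i$. For each proper ancestor $A$ of $i$, put $y_A=-\sqrt d\,|A|\,\nabla_{q_i}\phi(A)$, and put $y_i=0$. Row $i$ of $\hat\Theta$ consists of the coefficients of the keys in $y_R$. On each edge from a parent $A$ to a child $B$ along the path from $R$ to $i$, equations (4) and (5) read

$$
Z_B\,y_A=\alpha_B\,y_B+\sum_{C\in sib(B)}\sum_{j\in C}\beta_{BC}\,k_j.
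$$

Multiply this equation, and also the definition of $Z_B$, by $w_B$. By (6), we obtain

$$
\begin{aligned}
w_A\alpha_A\,y_A-w_B\alpha_B\,y_B&=\sum_{C\in sib(B)}\sum_{j\in C}w_B\beta_{BC}\,k_j,\\
w_A\alpha_A-w_B\alpha_B&=\sum_{C\in sib(B)}\sum_{j\in C}w_B\beta_{BC}.
\end{aligned}
\tag{8}
$$

Sum each line along the path. Since $w_R\alpha_R=1$ and $\alpha_i=0$, the left sides telescope to $y_R$ and to $1$. On the right, each $j\ne i$ occurs exactly once. The first line therefore gives

$$
\hat\theta_{ii}=0,\qquad \hat\theta_{ij}=w_B\,\beta_{BC}>0\quad\text{for }(i,j)\in B\times C,
\tag{9}
$$

and the second gives $\sum_j\hat\theta_{ij}=1$. The value in (9) depends only on the block, so $\hat\Theta\in\mathcal B$. ∎

*Proof of optimality.* Take logarithms in $w_BZ_B=w_A\alpha_A$, multiply by $|B|$, and sum over $B\in chd(A)$. By (3), the terms in $Z$ and $\alpha$ cancel, leaving $\sum_{B\in chd(A)}|B|\log w_B=|A|\log w_A$. Applying this down to the leaves gives, for every node $A$,

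$$
|A|\log w_A=\sum_{i\in A}\log w_i.
\tag{10}
$$

For $(i,j)$ in a block $B\times C$, equations (2) and (9) give

$$
\log\frac{\hat\theta_{ij}}{\theta^f_{ij}}
=\log(w_iz_i)+\big[\log w_B-\log w_i\big]+\big[\psi_{i\to j}-\psi_{B\to C}\big].
$$

Each bracket sums to zero over the block, the first by (10) and the second by (1).

Now let $P\in\mathcal B$. If $P$ has a non-zero diagonal entry, both sides of (7) are infinite. Otherwise, since $P$ is constant on blocks and has unit row sums,

$$
D(P\|\Theta^f)-D(P\|\hat\Theta)
=\sum_{i\ne j}p_{ij}\log\frac{\hat\theta_{ij}}{\theta^f_{ij}}
=\sum_{i\ne j}p_{ij}\log(w_iz_i)
=\sum_i\log(w_iz_i).
$$

This is (7), because (10) at the root gives $\sum_i\log w_i=N\log w_R=N\phi(R)$. By Gibbs' inequality, the right side of (7) is minimized at $P=\hat\Theta$ and nowhere else. ∎

## Appendix D: Limitations

This paper gives a new proof of a known theorem and proposes no new attention mechanism. As in [1], the hierarchy is given in advance, and the tied matrix is the first argument of the divergence. The result does not address the choice of tree, the opposite direction of the divergence, or the accuracy of trained models.
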